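# On the Statistical Cost of Consumer-Specific Scales in Marginal Exponential Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately common partworths can be estimated when each consumer has an unknown error scale. We use the marginal exponential model with one scale per consumer for all products, so that product choice is logit. Attributes are bounded, continuously distributed, and independent across tasks. Consumer-specific parameters lie in a compact set and may depend on the attributes in any way. With $n$ consumers, $K$ products, and a fixed number $J\ge2$ of tasks, we show that the minimax rate under scale heterogeneity is exactly $n^{-(K^J-1)/(2(K^J-1)+J(K-1))}$. We then consider forced choice with $J$ of order $\log\log n$ and with $q$ consumer-specific parameters, namely the scale and $q-1$ partworths. There is a sharp threshold at $JH=q\log\log n$, where $H$ is the smallest expected entropy of one choice. Below it, no estimator is uniformly root-$n$ consistent. Above it, an explicit estimator is asymptotically normal at rate $\sqrt{nJ}$, with the inverse Fisher information as its variance.

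*Keywords:* discrete choice model; scale heterogeneity; incidental parameters; minimax estimation

## 1. Introduction

Choice data usually consist of a few choices by each of many consumers. Consumers differ in what they like, and also in how consistently they choose. The second kind of variation is called scale heterogeneity (Fiebig et al. 2010). The marginal distribution model (MDM) of Natarajan et al. (2009) accommodates it by giving each consumer her own marginal error distributions.

Mishra et al. (2014) developed this approach with exponential marginals. In their automobile data, a model with common partworths and consumer-specific scales predicted as well as models with tens of thousands of individual partworths. They fitted the scales by penalized likelihood, whereas their standard errors were derived for a homogeneous population. They closed by asking how the numbers of alternatives and attributes affect the identification of scales and partworths.

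The obstacle is that every new consumer brings a new parameter (Neyman and Scott 1948). In a logit model, a consumer-specific intercept can be removed by conditioning on a sufficient statistic (Chamberlain 1980). For a scale, the sufficient statistic is the total deterministic utility of the chosen products. With continuous attributes this total almost surely determines all the choices, so conditioning on it discards the data.

Two lines of work address such problems. For a fixed number of tasks, sign restrictions lead to maximum score estimators (Manski 1975, 1987), whose characteristic rate is $n^{-1/3}$ (Kim and Pollard 1990). Smoothing improves this rate if the heterogeneity varies smoothly with the attributes (Horowitz 1992). Exact moment conditions (Bonhomme 2012) give root-$n$ estimators in special models (Chamberlain 2010, Davezies et al. 2023). For a growing number of tasks, bias corrections of fixed order work when that number is a suitable power of $n$ (Hahn and Newey 2004, Bonhomme et al. 2024). Closest to our approach are the projected scores of Waterman and Lindsay (1996) and the approximate moment conditions of Dhaene and Weidner (2023); see also Bonhomme et al. (2026) and, for average effects, Beyhum et al. (2026). These papers do not determine the best rate under scale heterogeneity, or the number of tasks at which Fisher information standard errors become attainable.

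We determine both, for bounded continuous attributes drawn independently across tasks and for products that share a consumer's scale. The paper is organized as follows.

In §2, we describe the model. Consumer-specific parameters are bounded, and their dependence on the attributes is unrestricted.

In §3, we find the exact minimax rate for every fixed $J\ge2$ and $K\ge2$ when all partworths are common. The exponent exceeds $1/3$ already with two tasks, and it does not depend on the number of attributes. The result allows a no-purchase option with an unknown consumer-specific marginal, provided that purchase probabilities are bounded below.

In §4, we consider forced choice and allow some partworths to be consumer specific as well. Each consumer-specific parameter then costs $\log\log n$ nats of choice entropy. If a consumer's answers carry more entropy than this cost, Fisher information standard errors are attainable. If they carry less, uniform root-$n$ estimation is impossible.

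## 2. Choice Prediction Under Scale Heterogeneity

In this section, we specify the choice probabilities and the estimation problem.

### 2.1. Marginal Exponential Model

Each of $n$ consumers performs $J$ tasks with $K\ge2$ products. We suppress the consumer index. Product $k$ in task $j$ has deterministic utility
$$V_{jk}=\beta'x_{jk}-p_{jk}+\gamma'z_{jk}.$$
Here $p_{jk}$ is a centered price, whose coefficient fixes the unit of utility. The attributes $x_{jk}\in\mathbb R^d$ have common partworths $\beta$, which lie in the closed unit ball $\mathcal B$. The attributes $z_{jk}\in\mathbb R^{q-1}$ have consumer-specific partworths $\gamma$. They are absent when $q=1$.

Under MDM with marginals $F_k$, the choice probabilities are $1-F_k(\lambda_j-V_{jk})$, where $\lambda_j$ makes them sum to one (Natarajan et al. 2009). We take $F_k(\epsilon)=1-e^{-\alpha\epsilon}$ for $\epsilon\ge0$, where $\alpha>0$ is the consumer's scale. Write
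$$t_{jk}(\beta)=(\beta'x_{jk}-p_{jk},\,z_{jk})\in\mathbb R^q,\qquad \theta=(\alpha,\alpha\gamma).$$
Under forced choice, product $k$ is chosen with probability
$$P_{jk}=\frac{e^{\theta't_{jk}(\beta)}}{\sum_{l=1}^K e^{\theta't_{jl}(\beta)}}.\tag{1}$$

In §3 we also allow a no-purchase option with deterministic utility zero. Its marginal $F_0$ may be any consumer-specific continuous distribution under which every task ends in a purchase with probability at least a fixed $\pi_0\in(0,1)$. The MDM formula shows that (1) then holds conditionally on a purchase. The empirical scale model of Mishra et al. (2014, Equation (31)) has this structure, with an exponential $F_0$ and a different normalization. Their Equation (33) adds consumer-specific partworths.

### 2.2. Sampling and Estimation Error

Let $X$ collect all prices and attributes shown to a consumer, and let $y=(y_1,\dots,y_J)$ collect her choices.

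**Assumption 1.**

(i) Consumers are independent and identically distributed (i.i.d.). Given $X$, $\theta$, and $F_0$, choices are independent across tasks.

(ii) The vectors $(p_{jk},x_{jk},z_{jk})_{k\le K}$ are i.i.d. across tasks. Their density is fixed, is supported on $[-1,1]^{K(d+q)}$, and lies between two positive constants there.

(iii) The vector $\theta$ lies in a known compact box $\Theta\subset(0,\infty)\times\mathbb R^{q-1}$ with nonempty interior.

The conditional law of $(\theta,F_0)$ given $X$ is otherwise arbitrary. This permits, for example, offers that are targeted on traits the analyst does not observe. Our lower bounds use this dependence, and our upper bounds hold with or without it.

The *minimax error* $\operatorname{Err}(n,J)$ is the infimum of those $r$ for which some estimator satisfies $\Pr(|\hat\beta-\beta|>r)\le1/4$ for every $\beta\in\mathcal B$ and every such conditional law.

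## 3. Estimation with a Fixed Number of Tasks

In this section, all partworths are common.

**Theorem 1.** *Suppose that Assumption 1 holds with $q=1$. Fix $J\ge2$, $K\ge2$, and $d\ge1$. With or without the no-purchase option of §2.1,*
$$\operatorname{Err}(n,J)\asymp n^{-R/(2R+D)},\qquad R=K^J-1,\quad D=J(K-1).$$

*Proof.* See the appendix.

The symbol $\asymp$ hides constants only, and there are no logarithmic factors. Table 1 lists some exponents. With $K=3$ and $J=12$, the dimensions used by Mishra et al. (2014), the exponent is within $1.2\times10^{-5}$ of $1/2$.

**Table 1. The Minimax Exponent**

| | $J=2$ | $J=3$ | $J=4$ |
|---|---|---|---|
| $K=2$ | 3/8 | 7/17 | 15/34 |
| $K=3$ | 2/5 | 13/29 | 10/21 |
| $K=4$ | 5/12 | 7/15 | 85/174 |

The exponent has a simple explanation. A fraction of order $\delta^D$ of consumers is within $\delta$ of indifference in every task. For these consumers, a divided difference across all $K^J$ response patterns removes the scale up to an error $\delta^R$, while remaining sensitive to $\beta$. Balancing $\delta^R$ against $(n\delta^D)^{-1/2}$ gives the rate. Localizing on special attribute configurations is a familiar device (Honoré and Kyriazidou 2000). The lower bound shows that no other configuration, and no other method, does better.

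## 4. Estimation with a Growing Number of Tasks

In this section, choice is forced and $q\ge1$ is arbitrary.

### 4.1. The Entropy Threshold

Define the smallest expected entropy of one choice by
$$H=\min_{\beta\in\mathcal B,\ \theta\in\Theta}E\Big[-\sum_kP_{1k}\log P_{1k}\Big]>0.$$
The expectation is over the attributes, with $\theta$ held fixed.

Let $M(\beta,\theta)$ be the covariance matrix of $(x_{1k},t_{1k}(\beta))$ when $k$ is drawn from (1), averaged over the attributes in the same way. Put
$$\Sigma(\beta,\theta)=M_{xx}-M_{xt}M_{tt}^{-1}M_{tx},\qquad \mathcal I=E[\alpha^2\Sigma(\beta,\theta)].$$
By Assumption 1, $M$ and $\Sigma$ are uniformly positive definite and Lipschitz in $(\beta,\theta)$. The matrix $\alpha^2\Sigma$ is the Fisher information for $\beta$ in one task, after allowing for an unknown $\theta$.

**Theorem 2.** *Suppose that Assumption 1 holds and choice is forced. Fix $K$, $d$, and $q$, and let $J/\log\log n\to\tau\in(0,\infty)$.*

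(a) *If $\tau H<q$, there is $c>0$ such that $\operatorname{Err}(n,J)\ge n^{-1/2}(\log n)^c$ for all large $n$.*

(b) *If $\tau H>q$, the estimators $\hat\beta$ and $\hat{\mathcal I}$ of §4.2 satisfy*
$$\sqrt{nJ}\,\mathcal I^{1/2}(\hat\beta-\beta)\Rightarrow N(0,I_d),\qquad \hat{\mathcal I}-\mathcal I\to0\ \text{ in probability},$$
*along every sequence of partworths in $\mathcal B$ and conditional laws of $\theta$.*

*Proof.* See the appendix.

To interpret (b), suppose that consumers fall into finitely many segments, independently of $X$, and that each segment has its own unknown $\theta$. Then $(nJ\mathcal I)^{-1}$ is the Cramér–Rao bound for an analyst who is told every consumer's segment. Above the threshold, we attain this variance without that information.

### 4.2. The Estimator and Its Asymptotic Variance

For a trial value $b\in\mathcal B$ and a response pattern $y\in\{1,\dots,K\}^J$, put
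$$S(y)=\sum_jt_{j,y_j}(b),\qquad w(y)=\sum_jx_{j,y_j},\qquad P_\theta(y)=\frac{e^{\theta'S(y)}}{Z(\theta)},\tag{2}$$
where $Z(\theta)$ is the normalizing constant. Steps 1 and 2 are carried out separately for each consumer.

*Step 1.* Partition $\mathbb R^q$ into cubes of side $J^{-3}$, and let $\ell=\lceil\log n\rceil$. Consider the functions of $y$ that, on each cube, are polynomials in $S(y)$ of degree at most $\ell$. Let $\Pi$ be the unweighted least squares projection onto these functions. Set $\rho=w-\Pi w$.

*Step 2.* For a cube with center $s$, maximize $\theta's-\log Z(\theta)$ over $\Theta$. Let $\hat\alpha(y)$ be the first coordinate of the maximizer for the cube containing $S(y)$. At the observed response, compute
$$\psi_b=\hat\alpha(y)\rho(y)/J.$$

*Step 3.* Obtain a preliminary estimate $b$ from $o(n)$ consumers, as described in the appendix. With bars denoting averages over the remaining consumers, set
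$$\hat{\mathcal I}=J\,\overline{\psi_b\psi_b'},\qquad \hat\beta=b+\hat{\mathcal I}^{-1}\overline{\psi_b}.$$

Step 1 is a local version of the projected score of Waterman and Lindsay (1996). Making its bias small is easy. The main task is to show that the projection retains asymptotically all the information, although $\ell$ is exponentially large in $J$.

The projection imposes about $(\log n)^q$ constraints, while the least variable consumers have about $e^{JH}$ likely response patterns. The threshold is the point where these two counts meet. It is akin to the phase transition for random subset sums (Borgs et al. 2001).

## 5. Conclusion

We have determined the cost of consumer-specific scales for the estimation of common partworths under Assumption 1. With a fixed number of tasks and no partworth heterogeneity, the exponent is an explicit function of the numbers of tasks and products. With a growing number of forced choices, root-$n$ inference depends on whether the entropy of a consumer's answers exceeds $q\log\log n$. Designs with less predictable choices therefore have a lower threshold.

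The results are asymptotic, and we have not tested the estimators numerically. We do not treat discrete attributes, the critical case $\tau H=q$, or consumer-specific scales that also differ among the products. In the last case the model is no longer an exponential family, and our proofs do not apply.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $\beta$, $b$, or the conditional law of $(\theta,F_0)$. In the proof of Theorem 2 they do not depend on $J$.

Both lower bounds use the standard two-point argument. Suppose that two admissible models have partworths at distance $h$, and that their laws for one consumer have $\chi^2$ divergence at most $1/(8n)$. By Pinsker's inequality, the laws of the samples are within total variation $1/4$. Hence $\operatorname{Err}(n,J)\ge h/2$.

### Two Lemmas

The first lemma is a batched form of stochastic approximation.

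**Lemma 1.** *Let $\kappa\ge0$, $0<c_1\le C_1$, and $0<r_*\le r_0$. Suppose that for each $b\in\mathcal B$ and $r\in[r_*,r_0]$ there is a statistic $\psi$ of one consumer's data such that, whenever $h=\beta-b$ has $|h|\le r$,*
$$h'E\psi\ge c_1(|h|^2-r^2/4),\qquad |E\psi|\le C_1r,\qquad E|\psi|^2\le\sigma^2r^{-\kappa}.\tag{3}$$
*Then a point of $\mathcal B$ within $r_0$ of $\beta$ can be improved to one within $r_*$, with probability at least $1-\eta$, using at most*
$$C\big(\eta^{-1}\sigma^2r_*^{-2-\kappa}+\log(2r_0/r_*)\big)$$
*new consumers.*

*Proof.* Let $a=c_1/(2C_1^2)$. By (3),
$$|h-aE\psi|^2\le(1-2ac_1)|h|^2+ac_1r^2\le(1-ac_1)r^2.$$
Average $\psi$ over a new batch, and replace $b$ by the projection of $b+a\bar\psi$ onto $\mathcal B$. If $|\bar\psi-E\psi|\le c_1r/4$, the new error is at most $(1-ac_1/4)r$.

Repeat this at the radii $r_s=(1-ac_1/4)^sr_0$ that exceed $r_*$, with batch sizes $\lceil C\eta^{-1}\sigma^2r_s^{-1-\kappa}/r_*\rceil$. By Chebyshev's inequality, step $s$ fails with probability at most $16\eta r_*/(Cc_1^2r_s)$, given that the earlier steps succeeded. Summing the geometric series for the failure probabilities and for the batch sizes proves the claim. □

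The second lemma is a finite-volume statement for products of linear forms, of the type studied by Thunder (2001). We give a direct proof.

**Lemma 2.** *Let $q=1$ and $J\ge2$. For every response pattern $y$ and every $h>0$,*
$$\Pr\Big(\prod_{y'\ne y}|S(y')-S(y)|\le h\Big)\le Ch^{D/R}.$$

*Proof.* The $D$ differences $t_{jk}-t_{j,y_j}$, $k\ne y_j$, have a bounded joint density. It therefore suffices to bound a volume in $\mathbb R^D$. The $R$ factors are linear forms in these differences. Their coefficient vectors are the nonzero points of $\{0,e_1,\dots,e_{K-1}\}^J$.

We first count the forms in a subspace $W$ of dimension $s$, where $0<s<D$. Take the vectors in $W$ whose first $j-1$ blocks vanish, and let $s_j$ be the dimension of their projection onto block $j$. Then $\sum_js_j=s$. Given the preceding blocks, block $j$ of a vector in $W$ lies in an affine space of dimension $s_j$. This space contains at most $s_j+1$ of the affinely independent points $0,e_1,\dots,e_{K-1}$. Thus the number of forms in $W$ is at most
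$$\prod_j(1+s_j)-1\le(1+s/J)^J-1<sR/D.\tag{4}$$
The last step uses strict convexity in $s$ and the identity $1+D/J=K$.

At each point of $\mathbb R^D$, select a basis of forms greedily. At each step, take a form of least absolute value outside the span of those already selected. Let $a_1\le\dots\le a_D$ be the selected absolute values. Let $m_s$ count the forms in the span of the first $s$, with $m_0=0$. The product of the absolute values of all forms is at least $\prod_sa_s^{m_s-m_{s-1}}$.

There are finitely many ordered bases, so fix one and use it as a coordinate system. Substitute $v_s=a_s/a_{s+1}\in(0,1]$ for $s<D$. The lower bound on the product becomes $a_D^R\prod_{s<D}v_s^{m_s}$, and the Jacobian is $a_D^{D-1}\prod_{s<D}v_s^{s-1}$. Integrating over $a_D$ bounds the volume by
$$Ch^{D/R}\prod_{s<D}\int_0^1v^{\,s-1-Dm_s/R}\,dv.$$
Every integral is finite by (4). □

### Proof of Theorem 1

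**Upper bound.** For $u=(u_{jk})_{j\le J,\,k<K}\in\mathbb R^D$, put $u_{jK}=0$ and
$$s_y=\sum_ju_{j,y_j},\qquad c_y=\prod_{y'\ne y}(s_y-s_{y'})^{-1},\qquad A(u)=\sum_{y:\,y_1=1}c_y.$$
The $c_y$ are divided difference weights on $R+1$ nodes. Hence $\sum_yc_ys_y^m=0$ for $0\le m<R$.

The rational function $A$ is not identically zero. Indeed, at a generic point of the hyperplane $\sum_ju_{j1}=0$, the only nodes that coincide are those of $(1,\dots,1)$ and $(K,\dots,K)$. Exactly one term of $A$ is unbounded near such a point.

Fix a closed ball $U\subset\mathbb R^D$ on which the nodes are distinct and $A\ne0$. For $u\in U$, define the bounded function $f(u,y)=c_y/A(u)$. Set $f=0$ if some task ends without a purchase.

Let $G(V)$ be the mean of $f(u,y)$ under forced choice with utilities $V$ and scale $\alpha$. It depends only on utility differences within tasks, and its first two derivatives are uniformly bounded. If $V_{jk}-V_{jK}=\delta u_{jk}$ for all $j$ and $k$, then
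$$G(V)=\frac{\sum_yf(u,y)e^{\alpha\delta s_y}}{\sum_ye^{\alpha\delta s_y}}=O(\delta^R),\qquad \frac{\partial G}{\partial V_{11}}(V)=\alpha K^{-J}+O(\delta).\tag{5}$$
The second relation uses $\sum_yf=0$ and $\sum_{y_1=1}f=1$.

Given $b\in\mathcal B$ and $0<r\le1$, put $\delta=(\varepsilon^2r)^{1/R}$, where $\varepsilon$ is a small constant. Put $u_{jk}=(t_{jk}(b)-t_{jK}(b))/\delta$. Let $\Omega$ be the set of $X$ satisfying
$$u\in U,\qquad |t_{jK}(b)|\le\tfrac12\ \text{ for all }j,\qquad |x_{11}|\le\varepsilon,\qquad |x_{jk}|\le\varepsilon^2\ \text{ for }(j,k)\ne(1,1).$$
The map $(p,x)\mapsto(t(b),x)$ preserves volume. For small $\varepsilon$, the set $\Omega$ lies in the support of $X$ and has volume $c_\varepsilon\delta^D$. Under the uniform law on $\Omega$, the vector $x_{11}$ is uniform on a ball of radius $\varepsilon$. Define
$$\psi=\frac{x_{11}f(u,y)\,\mathbf 1\{X\in\Omega\}}{\varepsilon^2\operatorname{vol}\Omega}.$$

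Suppose that $h=\beta-b$ has $|h|\le r$. The true utilities are $t_{jk}(b)+h'x_{jk}$. On $\Omega$, Taylor's theorem and (5) give
$$E[f\mid X,\alpha,F_0]=\pi\big(\alpha K^{-J}h'x_{11}+O(\varepsilon^2r+\delta\varepsilon r)\big),$$
where $\pi\in[\pi_0^J,1]$ is the probability of purchasing in all tasks. The density bounds now give
$$h'E\psi\ge c|h|^2-C(\varepsilon+\delta)r^2,\qquad |E\psi|\le Cr,$$
with $c$ and $C$ independent of $\varepsilon$.

Since $\delta\le\varepsilon^{2/R}$, we can fix $\varepsilon$ so that the first two conditions in (3) hold. Also, $E|\psi|^2\le C\delta^{-D}\le Cr^{-D/R}$. Lemma 1, started at $b=0$ with $r_0=1$ and $\kappa=D/R$, gives the stated rate.

**Lower bound.** First consider forced choice. Take $\beta_0,\beta_1\in\mathcal B$ at distance $h$, and use (2) with $b=\beta_0$. Let $\alpha_m=\alpha_0+m\eta$, $0\le m\le R$, be a fixed grid in $\Theta$ with $\eta>0$.

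Let $Q_0$ and $Q_1$ be the laws of $y$ given $X$ under $\beta_0$ and $\beta_1$, when $\alpha$ is uniform on this grid. Then $|Q_1(y)-Q_0(y)|\le Ch$ and $Q_1(y)\ge c$. Consider the equations
$$\sum_{m=0}^R\nu_mP_{\alpha_m}(y)=Q_1(y)-Q_0(y)\quad\text{for all }y.\tag{6}$$
After multiplication by $e^{-\alpha_0S(y)}$, they ask for a polynomial with coefficients $\nu_m/Z(\alpha_m)$ that takes prescribed values at the $R+1$ nodes $e^{\eta S(y)}$. Lagrange's formula gives a solution with
$$|\nu_m|\le Ch/\Lambda,\qquad \Lambda=\min_y\prod_{y'\ne y}|S(y')-S(y)|.$$
Summing (6) over $y$ shows that $\sum_m\nu_m=0$.

For a large constant $C'$, the numbers $K^{-J}+\nu_m$ are therefore probabilities whenever $\Lambda\ge C'h$. On that event, use them as the law of $\alpha$ given $X$ under $\beta_0$. Otherwise keep the uniform law. The resulting model agrees with $Q_1$ whenever $\Lambda\ge C'h$. By Lemma 2, the $\chi^2$ divergence is at most
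$$Ch^2\Pr(\Lambda<C'h)\le Ch^{2+D/R}.$$
Taking $h=cn^{-R/(2R+D)}$ proves the bound.

If there is a no-purchase option, let $F_0$ equal $\pi_0$ on a sufficiently large interval around zero. Each task then ends in a purchase with probability exactly $\pi_0$. The data are forced choices with independent erasures, so the lower bound persists. □

### Proof of Theorem 2(a)

We approximate the effect of changing $\beta$ by a polynomial, and we absorb that polynomial into the law of $\theta$. Polynomial approximation plays a related role in lower bounds for mixtures (e.g., Wu and Yang 2016).

Let $(\beta_0,\theta_*)$ attain $H$. Use (2) with $b=\beta_0$, and write $P_*$ and $E_*$ for probability and expectation under $\theta_*$, given $X$. Choose $\varepsilon>0$ with $\tau(H+3\varepsilon)<q$, and put
$$\Delta=e^{-J(H+2\varepsilon)/q},\qquad m=\lceil e^{J(H+3\varepsilon)/q}\rceil.$$
For large $n$, we have $m\le(\log n)^{1-c}$.

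*Step 1. Most responses are isolated.* Call $y$ *likely* if $P_*(y)\ge e^{-J(H+\varepsilon)}$. Call it *isolated* if it is likely and no other likely $y'$ has $|S(y)-S(y')|\le\Delta$.

Draw $X$, and then draw $y$ from $P_*$. The variable $-\log P_*(y)$ is a sum of $J$ bounded i.i.d. terms with mean $H$. By Hoeffding's inequality, $y$ is likely with probability at least $1-e^{-cJ}$.

For fixed $y\ne y'$, choose $j$ with $y_j\ne y'_j$, and condition on all of $X$ except $(p_{j,y_j},z_{j,y_j})$. Then $S(y)-S(y')$ has a bounded density in $\mathbb R^q$, while $P_*(y)P_*(y')$ varies by a bounded factor. Consequently,
$$E\sum_{y\ne y'}P_*(y)P_*(y')\mathbf 1\{|S(y)-S(y')|\le\Delta\}\le C\Delta^q.$$
The indicator that $y'$ is likely is at most $e^{J(H+\varepsilon)}P_*(y')$. Hence
$$\Pr(y\text{ is not isolated})\le e^{-cJ}+Ce^{-\varepsilon J}.\tag{7}$$

*Step 2. Approximation.* Choose signs $\sigma_l$ so that, for large $n$, the points
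$$\theta_a=\theta_*+\frac{(\sigma_1a_1,\dots,\sigma_qa_q)}{Jm},\qquad a\in\{0,\dots,m\}^q,$$
lie in $\Theta$. Take $\beta_1\in\mathcal B$ at distance $h\le n^{-1/4}$ from $\beta_0$. Let $Q_0$ and $Q_1$ be the laws of $y$ given $X$ under $\beta_0$ and $\beta_1$, when $\theta$ is uniform on this grid.

Since $|S|\le CJ$, both laws are within constant factors of $P_*$. The function $g=(Q_1-Q_0)/P_*$ satisfies $|g|\le CJh$ and $E_*g=0$.

Put $u_l(y)=\exp(\sigma_lS_l(y)/(Jm))$ and $v_l=m(u_l-1)$. The points $v(y)$ lie in a fixed cube, and those of distinct isolated responses are at least $c\Delta/J$ apart. The values of $g$ at isolated responses therefore extend to a function of $v$ on the cube that is bounded by $CJh$ and has Lipschitz constant $CJ^2h/\Delta$.

Jackson's theorem states that an $L$-Lipschitz function on a fixed cube is uniformly within $CL/m$ of a polynomial of degree at most $m$ in each variable. Let $f$ be such a polynomial for the extension. Its error is at most $CJ^2he^{-\varepsilon J/q}$, so $|f|\le CJh$ on the cube. Replace $f$ by $f-E_*f$, which does not increase $E_*(g-f)^2$. By (7),
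$$E\,E_*(g-f)^2\le h^2e^{-cJ}\tag{8}$$
for large $n$.

*Step 3. Absorption.* The bound on $f$ implies that its coefficients in $v$ are at most $C^mJh$, as one sees by expanding in Chebyshev polynomials. Writing $f=\sum_af_au^a$, we obtain
$$|f_a|\le(Cm)^{qm}Jh=hn^{o(1)}.$$
Set $\nu_a=f_aZ(\theta_a)/Z(\theta_*)$, and note that the ratio of normalizing constants is bounded. Then $\sum_a\nu_aP_{\theta_a}=P_*f$, and $\sum_a\nu_a=E_*f=0$. For large $n$, the numbers $(m+1)^{-q}+\nu_a$ are thus probabilities.

Use them as the law of $\theta$ given $X$ under $\beta_0$. The law of $y$ becomes $Q_0+P_*f$, whereas $Q_1=Q_0+P_*g$. By (8), the $\chi^2$ divergence is at most $Ch^2e^{-cJ}$. We may therefore take $h=n^{-1/2}e^{cJ/4}$. Since $J\sim\tau\log\log n$, the claim follows. □

### Proof of Theorem 2(b)

Fix $b\in\mathcal B$. Let $E_\theta$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $P_\theta$, given $X$. Call a quantity *negligible* if it is $O(J^{-A})$ for every $A$, uniformly in $b$ and $\theta$.

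The projection $\Pi$ acts separately on each cube. Within a cube, $P_\theta$ varies by a factor $1+O(J^{-3})$. Let $Q$ be a union of cubes, and let $a$ be a function that is constant on each cube and satisfies $|a|\le C$. For all functions $f$ and $g$ of $y$, orthogonality gives
$$E_\theta[\mathbf 1_Q(|\Pi f|^2+|f-\Pi f|^2)]\le2E_\theta[\mathbf 1_Q|f|^2],\tag{9}$$
$$|E_\theta[a(f-\Pi f)\Pi g]|\le CJ^{-3}\|f\|\|g\|.\tag{10}$$
Applying (9) to $w-E_\theta w$ gives $\|\rho\|^2\le CJ$ for every $X$.

On each cube, $e^{\theta'S}$ equals its Taylor polynomial of degree $\ell$ up to a relative error $(CJ^{-3})^{\ell+1}\le n^{-3}$. The residual $\rho$ is orthogonal to that polynomial. Hence, for large $n$,
$$|E_\theta[\hat\alpha\rho]|\le n^{-2}.\tag{11}$$

The next lemma shows that the projection retains the information.

**Lemma 3.** *Let $\tau H>q$. Outside an event for $X$ of negligible probability, every $\theta\in\Theta$ satisfies*
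$$E_\theta[\rho\rho']=J\Sigma(b,\theta)+O(J^{7/8}),\qquad \operatorname{Cov}_\theta(S)\succeq cJI_q.$$

*Proof.* Moving $\theta$ by $O(J^{-2})$ changes $P_\theta$ by a factor $1+O(1/J)$. By a union bound over a grid of polynomial size, it suffices to treat one fixed $\theta$.

Choose $\varepsilon>0$ with $q/\tau+(q+5)\varepsilon<H$, and write $\bar s=E_\theta S$. By Hoeffding's inequality, outside an event of negligible probability the joint covariance of $(w,S)$ under $P_\theta$ is $JM(b,\theta)+O(J^{2/3})$, and
$$e^{\theta'\bar s}/Z(\theta)=\exp(E_\theta\log P_\theta)\le e^{-J(H-\varepsilon)}.\tag{12}$$
We assume both statements from now on. The first gives the bound on $\operatorname{Cov}_\theta(S)$.

The residual from the linear regression of $w$ on $(1,S)$ under $P_\theta$ has covariance $J\Sigma+O(J^{2/3})$. Let $g$ be one of its coordinates. Then
$$g=\sum_jg_j(y_j),\qquad |g_j|\le C,\qquad E_\theta g_j=0,\qquad E_\theta[gS]=0.$$
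Since $\Pi$ preserves affine functions of $S$, the corresponding coordinate of $\rho$ is $g-\Pi g$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\|\Pi g\|^2\le J^{3/4}.\tag{13}$$

*Step 1. Smoothed measures.* For $f\in\{1,g\}$, define the signed measure $\mu_f=\sum_yf(y)P_\theta(y)\delta_{S(y)}$ on $\mathbb R^q$. Let $\varphi$ be the standard normal density on $\mathbb R^q$, and put
$$L=\sqrt J\log J,\qquad \chi(s)=\int_{|a-\bar s|\le L}\varphi(s-a)\,da,\qquad \Delta=e^{-\varepsilon J}/\ell.$$
By Hoeffding's inequality, $\mu_f-\chi\mu_f$ has negligible total variation. Let $k_\Delta$ be the uniform density on the ball of radius $\Delta$ about zero. Steps 2 and 3 show that, outside a further event of negligible probability,
$$\|(\chi\mu_f)*k_\Delta\|_{L^2(\mathbb R^q)}\le CJ^{-q/4}\qquad\text{for }f\in\{1,g\}.\tag{14}$$

For $v\in\{1,1/2\}$, define
$$\Phi_v(\omega)=\sum_j\prod_{l\ne j}\Big|\sum_kP_{lk}^{\,v}e^{i\omega't_{lk}}\Big|,$$
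where $P_{lk}$ and $t_{lk}$ are evaluated at $(b,\theta)$. Because $P_\theta$ is a product measure and $g$ is additive,
$$\Big|\sum_yf(y)P_\theta(y)^ve^{i\omega'S(y)}\Big|\le C\Phi_v(\omega).\tag{15}$$

*Step 2. Frequencies up to $J$.* Let $\xi_j$ be the characteristic function of $t_{j,y_j}-E_\theta t_{j,y_j}$. For a small constant $\omega_0$ and $|\omega|\le\omega_0$, we have $\xi_j=1+O(|\omega|^2)$, $|\xi_j|\ge1/2$, and $\prod_j|\xi_j|\le e^{-cJ|\omega|^2}$. Expanding the factor that contains $g_j$ gives
$$E_\theta[ge^{i\omega'(S-\bar s)}]=\Big(\prod_j\xi_j\Big)\big(i\omega'E_\theta[gS]+O(J|\omega|^2)\big).$$
The linear term vanishes. Thus $\int_{|\omega|\le\omega_0}|\hat\mu_f|^2\le CJ^{-q/2}$ for both choices of $f$.

For $|\omega|\ge\omega_0$, use
$$1-\Big|\sum_kP_{1k}e^{i\omega't_{1k}}\Big|^2\ge c\big(1-\cos\omega'(t_{11}-t_{12})\big).$$
The mean of the right side is bounded away from zero, because $t_{11}-t_{12}$ has a bounded density and bounded support. Independence across tasks gives $E\Phi_1(\omega)^2\le e^{-cJ}$. By (15) and Markov's inequality, $\int_{\omega_0\le|\omega|\le J}|\hat\mu_f|^2$ is exponentially small, outside an event of exponentially small probability.

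Replacing $\mu_f$ by $\chi\mu_f$ changes these integrals negligibly.

*Step 3. Frequencies above $J$.* We have
$$E\Big|\sum_k\sqrt{P_{1k}}\,e^{i\omega't_{1k}}\Big|^2=1+\sum_{k\ne l}E\big[\sqrt{P_{1k}P_{1l}}\,e^{i\omega'(t_{1k}-t_{1l})}\big].$$
Each term in the last sum is the Fourier transform of $\sqrt{P_{1k}P_{1l}}$ times the attribute density, at a frequency of norm at least $|\omega|$. As $(b,\theta)$ varies, these functions form a compact subset of $L^1$. By the Riemann–Lebesgue lemma, the sum tends to zero uniformly as $|\omega|\to\infty$.

Thus $E\Phi_{1/2}(\omega)^2\le e^{\varepsilon J/2}$ for $|\omega|\ge J/2$ and large $n$. Since $\Phi_{1/2}^2\le J^2K^J$ everywhere, the Gaussian tail bound yields
$$E(\Phi_{1/2}^2*\varphi)(\omega)\le e^{\varepsilon J}\qquad\text{for }|\omega|\ge J.\tag{16}$$

Completing the square gives
$$\varphi(S(y)-a)P_\theta(y)=\frac{e^{\theta'a/2+|\theta|^2/8}}{\sqrt{Z(\theta)}}\;\varphi\big(S(y)-a-\theta/2\big)\sqrt{P_\theta(y)}.$$
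Write the Gaussian on the right as its Fourier integral and apply (15). Then integrate over $|a-\bar s|\le L$, using (12), $L=o(J)$, and Jensen's inequality. For large $n$, the result is
$$|\widehat{\chi\mu_f}(\omega)|^2\le e^{-J(H-2\varepsilon)}(\Phi_{1/2}^2*\varphi)(\omega).\tag{17}$$

Finally,
$$\int|\hat k_\Delta|^2=C\Delta^{-q}=e^{J(q/\tau+q\varepsilon+o(1))}.$$
Multiply the right side of (17) by $|\hat k_\Delta|^2$ and integrate over $|\omega|\ge J$. By (16) and the choice of $\varepsilon$, this integral has mean at most $e^{-\varepsilon J}$. Markov's inequality, Step 2, and Plancherel's identity prove (14).

*Step 4. From smoothed measures to polynomials.* Let $T=J^{2/3}$. On each cube that meets the ball of radius $L$ about $\bar s$, choose a polynomial of degree at most $\ell$ representing $\Pi g$, and clip it to $[-T,T]$. Let $F$ equal these clipped polynomials on their cubes, and zero elsewhere. Then $\|F\|_{L^2(\mathbb R^q)}\le CTL^{q/2}$.

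Let $W(s)$ be the oscillation of $F$ on the ball of radius $2\Delta$ about $s$. We use the following consequence of the main theorem of Wongkew (1993). For a nonzero polynomial of degree at most $\ell$ on $\mathbb R^q$ and $\Delta\le1/\ell$, the points of a unit ball within $2\Delta$ of its zero set have volume at most $C_q\ell\Delta$.

The points within $2\Delta$ of a face of one of our cubes have total volume at most $J^C\Delta$. At any other point $s$ of such a cube, $W(s)$ is the measure of the levels in $[-T,T]$ that the polynomial attains within $2\Delta$ of $s$. Applying Wongkew's bound to each level gives $\int W\le J^C\ell\Delta$. Since $W\le2T$ and $\ell\Delta=e^{-\varepsilon J}$, the $L^2$ norm of $W$ is negligible.

We have $|F-F*k_\Delta|\le W*k_\Delta$ pointwise, and $|g|\le CJ$. By (14),
$$\Big|\int F\chi\,d\mu_g\Big|\le\Big|\int F\cdot\big((\chi\mu_g)*k_\Delta\big)\Big|+CJ\int W\cdot\big((\chi\mu_1)*k_\Delta\big)\le CT(\log J)^{q/2}.$$
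The integral on the left differs negligibly from $E_\theta[g\operatorname{clip}(\Pi g)]$. The error from removing the clipping is at most
$$E_\theta\big[|g||\Pi g|\mathbf 1\{|\Pi g|>T\}\big]\le\tfrac12\|\Pi g\|^2+\|g\mathbf 1\{|g|>T/2\}\|\,\|\Pi g\|.$$
The last term is negligible by Hoeffding's inequality and (9). By (10), $\|\Pi g\|^2=E_\theta[g\Pi g]+O(1)$. Therefore $\|\Pi g\|^2\le CJ^{2/3}(\log J)^{q/2}$, which proves (13). □

We now complete the proof of Theorem 2(b).

**Moments of $\psi_b$.** Suppose that $X$ satisfies the conclusion of Lemma 3. Then $\log Z$ has Hessian at least $cJI_q$ on $\Theta$. On a cube with center $s$, strong concavity gives $|\hat\alpha-\alpha|\le C|s-E_\theta S|/J$. By (9) and Hoeffding's inequality, cubes with $|s-E_\theta S|>J^{2/3}$ contribute negligibly to $\|\rho\|^2$. Thus
$$E_\theta[\hat\alpha^v\rho\rho']=\alpha^vJ\Sigma(b,\theta)+O(J^{7/8}),\qquad v=1,2.\tag{18}$$
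This holds for all $\theta$ simultaneously, so it is unaffected by dependence between $\theta$ and $X$. The remaining values of $X$ contribute negligibly to expectations, because $\|\rho\|^2\le CJ$ always.

Let $h=\beta-b$ satisfy $|h|\le n^{-c_0}$ for a fixed $c_0>0$. Given $(X,\theta)$, the true law of $y$ is
$$P_\theta(y)\frac{e^{\alpha h'w(y)}}{E_\theta e^{\alpha h'w}}=P_\theta(y)\big(1+\alpha h'(w(y)-E_\theta w)+O(J^2|h|^2)\big).$$
By (10), $E_\theta[\hat\alpha\rho w']=E_\theta[\hat\alpha\rho\rho']+O(1/J)$. Combining this with (11) and (18), we obtain
$$E\psi_b=\mathcal Ih+O(J^{-1/8}|h|+n^{-2}),\qquad JE[\psi_b\psi_b']=\mathcal I+O(J^{-1/8}).\tag{19}$$

**The preliminary estimate.** Apply the upper-bound construction of Theorem 1 to the first two tasks, using the first coordinate of $t_{jk}(b)$. If $q>1$, add the restrictions $|z_{jk}|\le\varepsilon^2r$ to $\Omega$. The terms $\gamma'z_{jk}$ are then absorbed in the remainder $O(\varepsilon^2r)$. Hence (3) holds with a larger but fixed $\kappa$.

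For small $c_0>0$, Lemma 1 with $\eta=1/\log J$ gives an estimate within $n^{-c_0}$ of $\beta$. It uses $o(n)$ consumers and succeeds with probability tending to one.

By (19), $\psi_b$ satisfies (3) for $1/n\le r\le n^{-c_0}$, with $\kappa=0$ and $\sigma^2=C/J$. Apply Lemma 1 again, with the same $\eta$ and with $r_*=(nJ)^{-1/2}\log J$. This uses $O(n/\log J)$ further consumers. It gives an estimate $b$ with $|b-\beta|\le r_*$, with probability tending to one.

**The final step.** Condition on such a $b$, which is independent of the remaining $n(1-o(1))$ consumers. Since $\Pi$ is an unweighted orthogonal projection, $|\psi_b|\le CK^{J/2}=n^{o(1)}$. Chebyshev's inequality and (19) give $\hat{\mathcal I}=\mathcal I+O_P(J^{-1/8})$. Therefore
$$\hat\beta-\beta=\hat{\mathcal I}^{-1}(\overline{\psi_b}-E\psi_b)+O_P(J^{-1/8}r_*+n^{-2}).$$
The remainder is $o_P((nJ)^{-1/2})$. The bound on $|\psi_b|$ verifies Lindeberg's condition, and (19) identifies the covariance. The central limit theorem completes the proof. □

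## References

Beyhum J, Dhaene G, Pakel C, Weidner M (2026) Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme S (2012) Functional differencing. *Econometrica* 80(4):1337–1385.

Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Bonhomme S, Jochmans K, Weidner M (2026) Orthogonal moments in likelihood models. arXiv:2609.31561.

Borgs C, Chayes J, Pittel B (2001) Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19(3–4):247–288.

Chamberlain G (1980) Analysis of covariance with qualitative data. *Rev. Econom. Stud.* 47(1):225–238.

Chamberlain G (2010) Binary response models for panel data: Identification and information. *Econometrica* 78(1):159–168.

Davezies L, D'Haultfœuille X, Mugnier M (2023) Fixed-effects binary choice models with three or more periods. *Quant. Econom.* 14(3):1105–1132.

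Dhaene G, Weidner M (2023) Approximate functional differencing. arXiv:2301.13736.

Fiebig DG, Keane MP, Louviere J, Wasi N (2010) The generalized multinomial logit model: Accounting for scale and coefficient heterogeneity. *Marketing Sci.* 29(3):393–421.

Hahn J, Newey W (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72(4):1295–1319.

Honoré BE, Kyriazidou E (2000) Panel data discrete choice models with lagged dependent variables. *Econometrica* 68(4):839–874.

Horowitz JL (1992) A smoothed maximum score estimator for the binary response model. *Econometrica* 60(3):505–531.

Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Statist.* 18(1):191–219.

Manski CF (1975) Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3(3):205–228.

Manski CF (1987) Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* 55(2):357–362.

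Mishra VK, Natarajan K, Padmanabhan D, Teo C-P, Li X (2014) On theoretical and empirical aspects of marginal distribution choice models. *Management Sci.* 60(6):1511–1531.

Natarajan K, Song M, Teo C-P (2009) Persistency model and its applications in choice modeling. *Management Sci.* 55(3):453–469.

Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16(1):1–32.

Thunder JL (2001) Decomposable form inequalities. *Ann. Math.* 153(3):767–804.

Waterman RP, Lindsay BG (1996) Projected score methods for approximating conditional scores. *Biometrika* 83(1):1–13.

Wongkew R (1993) Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159(1):177–184.

Wu Y, Yang P (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62(6):3702–3720.
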